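\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[textwidth=14cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bPhi}{{\bf \Phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PN}{\mathcal{P}_{T^\perp}}
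\newcommand{\tn}[1]{\|#1\|_{\textup{TTNN}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title{Tensor Completion by Multi-Rank:\\ A Corrected Bound with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A theorem of Song, Ng and Zhang asserts that, for every unitary transformation $\bPhi$, minimizing the transformed tensor nuclear norm recovers a $\mu$-incoherent $n_1\times n_2\times n_3$ tensor of multi-rank $(r_1,\ldots,r_{n_3})$ from $O(\mu\sum_t r_t\, n\log(nn_3))$ random entries, where $n=\max\{n_1,n_2\}$. We show that this is false in the stated generality. We prove it for every $\bPhi$ with the additional factor $\kappa=n_3\max_{t,k}|\bPhi_{tk}|^2$, and we show that this factor is necessary up to a logarithm. The original bound therefore holds in full for the Fourier and cosine transforms and for matrices. The proof rests on a single moment estimate and uses only the inequalities of Jensen, Cauchy--Schwarz and Markov. For $n_3=1$ it simplifies the recent proofs of the optimal matrix completion bound.

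\vspace{2mm}\noindent\textbf{Keywords:} tensor completion, matrix completion, transformed tensor nuclear norm, sampling sizes, moment method

\vspace{2mm}\noindent\textbf{AMS Subject Classifications:} 15A69, 15A83, 60B20, 90C25

\section{Introduction}

In tensor completion one observes a tensor $\cZ\in\C^{n_1\times n_2\times n_3}$ on a set $\Omega$ of positions and tries to infer the other entries from a low-rank assumption. A common approach applies a unitary matrix $\bPhi$ along the third dimension and assumes that the resulting frontal slices have small ranks $r_1,\ldots,r_{n_3}$. The sum of the nuclear norms of these slices is the transformed tensor nuclear norm (TTNN) \cite{SNZrobust}, and one solves
\begin{equation}\label{model}
\begin{split}
\min_{\cX}&~\tn{\cX}\\
\textup{s.t.}&~\cP_\Omega(\cX)=\cP_\Omega(\cZ),
\end{split}
\end{equation}
where $\cP_\Omega$ sets the entries outside $\Omega$ to zero. The question is how large a random $\Omega$ must be for $\cZ$ to be the only solution.

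For $n_3=1$ this is the matrix completion program of Cand\`es and Recht \cite{CR}. Cand\`es and Tao \cite{CT} showed that an $n\times n$ matrix of rank $r$ and incoherence $\mu$ may require order $\mu rn\log n$ entries. Using the golfing scheme of Gross \cite{Gross} (see also Recht \cite{Recht}), Chen \cite{Chen} proved that $O(\mu rn\log^2n)$ entries suffice. Ding and Chen \cite{DC} lowered this to $O(\mu rn\log n\log(2\mu r))$. The optimal order $\mu rn\log n$ was reached only recently, by Hariri \cite{Hariri} and by Yan et al.\ \cite{Yan}.

For tensors, the underlying singular value decomposition (SVD) is due to Kilmer and Martin \cite{KM} for the discrete Fourier transform (DFT), and to Kernfeld et al.\ \cite{KKA} for other transformations. Write
\[
n_{(1)}=\max\{n_1,n_2\},\quad n_{(2)}=\min\{n_1,n_2\},\quad R=\sum_{t=1}^{n_3}r_t,\quad
\kappa=n_3\max_{t,k}|\bPhi_{tk}|^2 .
\]
The number $\kappa\in[1,n_3]$ is the coherence of $\bPhi$, familiar from compressed sensing \cite{CRom}. Zhang and Aeron \cite{ZA} stated a bound for the DFT in terms of the tubal rank $r=\max_tr_t$. Song, Ng and Zhang \cite[Theorem 3.1]{SNZ} asserted that there are universal constants $c_0,c_1,c_2>0$ such that, for every unitary $\bPhi$,
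\begin{equation}\label{claimed}
|\Omega|\ge c_0\,\mu R\,n_{(1)}\log(n_{(1)}n_3)
\end{equation}
gives exact recovery with probability at least $1-c_1(n_{(1)}n_3)^{-c_2}$. Later, Ge et al.\ \cite{Ge} treated general injective transformations. In the unitary case their bound contains $\kappa^2$ and a squared logarithm. Table \ref{tab} collects these results.

\begin{table}[ht]
\small\centering
\caption{Sampling sizes for an $n\times n\times n_3$ tensor.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Source & Setting & Order of the sampling size\\ \hline
\cite{Chen} & $n_3=1$ & $\mu rn\log^2n$\\
\cite{DC} & $n_3=1$ & $\mu rn\log n\log(2\mu r)$\\
\cite{Hariri,Yan} & $n_3=1$ & $\mu rn\log n$\\
\cite{ZA}, as stated & DFT & $\mu rn_3\,n\log(nn_3)$\\
\cite{SNZ}, refuted in Section \ref{sec:counter} & any unitary $\bPhi$ & $\mu R\,n\log(nn_3)$\\
\cite{Ge} & any unitary $\bPhi$ & $\kappa^2\mu rn_3\,n\log^2(nn_3)$\\ \hline
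Theorem \ref{main} (sufficient) & any unitary $\bPhi$ & $\kappa\mu R\,n\log(nn_3)$\\
Theorem \ref{counter} (necessary) & some orthogonal $\bPhi$ & $\kappa\mu R\,n$\\ \hline
\end{tabular}
\end{table}

Our aim is a simple proof of the theorem of \cite{SNZ}. That theorem cannot be proved as printed, because it is false: it fails for a tensor with $\mu=1$ and all $r_t=1$. What we prove is \eqref{claimed} with $c_0=2^{16}\kappa$, under the same hypotheses. This is the full original statement when $n_3=1$, for the DFT, for the discrete cosine transform (DCT), and for any other family with bounded $\kappa$. For unbounded $\kappa$, the counterexample shows that the factor $\kappa$ cannot be replaced by $o(\kappa/\log\kappa)$.

Any proof of this bound contains the optimal matrix theorem, so the arguments to compare with are those of \cite{Hariri} and \cite{Yan}. Hariri bounds trace moments of a Neumann series. This requires a cumulant expansion, a splitting of every tangent projection into three terms, and a graph count of row and column classes. Yan et al.\ average products over distinct sample labels. They split each average into independent batches and iterate a noncommutative Rosenthal inequality in a specially designed norm. Both proofs also need a separate near-isometry estimate on the tangent space.

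We borrow one device from each. The averages \eqref{Y} and their telescoping property are those of Yan et al.\ \cite[Section 3.3]{Yan}. Writing a sum over repeated labels as a product of block matrices is the method of Hariri \cite[Lemma A.1]{Hariri}, who attributes the construction to Albar, Junge and Zhao. The choice of a moment order inversely proportional to the degree goes back to \cite{CT}.

The new step is Lemma \ref{unfold}. When the labels are distinct, a whole product can be treated as one block matrix, whose norm is bounded by a plain sum of squares. No cancellation among the entries of the tangent projection is needed. This removes the cumulants, the graph count, the batches and the Rosenthal inequality. Applying the resulting estimate to the unit tensors removes the near-isometry step as well.

Section \ref{sec:svd} fixes notation. Section \ref{sec:main} states the recovery theorem and derives it from three auxiliary results. Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:end} concludes. The auxiliary results are proved in the appendices.

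\section{Transformed Tensor Singular Value Decomposition}\label{sec:svd}

Let $[n]=\{1,\ldots,n\}$ and
\[
\Lambda=[n_1]\times[n_2]\times[n_3],\qquad N=|\Lambda|,\qquad d=n_{(1)}n_3,
\]
so that $N\le d^2$. For $a\in\Lambda$, the entry of $\cA$ at $a$ is $\cA_a$, the unit tensor at $a$ is $\cE_a$, and $\cP_a(\cA)=\cA_a\cE_a$. A \emph{horizontal slice} of $\Lambda$ is obtained by fixing the first coordinate, and a \emph{lateral slice} by fixing the second. The standard basis vectors are $e_i$.

\begin{definition}[\cite{KKA,SNZrobust}]
Let $\cA^{(k)}$ be the $k$-th frontal slice of $\cA$. The transformed slices of $\cA$ are $\hat\cA^{(t)}=\sum_k\bPhi_{tk}\cA^{(k)}$, $t\in[n_3]$, and $\overline{\cA}$ is the block diagonal matrix that they form. We write $\|\cA\|$ and $\tn{\cA}$ for the spectral and nuclear norms of $\overline\cA$.
\end{definition}

For $a=(i,j,k)$, the transformed slices of $\cE_a$ are $\bPhi_{tk}e_ie_j^T$. As $\bPhi$ is unitary, the transformation preserves the entrywise inner product, and it preserves the sum of squared moduli over each horizontal or lateral slice. In particular
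\[
|\langle\cA,\cB\rangle|\le\|\cA\|\,\tn{\cB},\qquad
\tn{\cA}\le\sqrt d\,\|\cA\|_F\le d^2\max_a|\cA_a|.
\]

\begin{definition}
The transformed tensor SVD of $\cZ$ is given by the compact SVDs $\hat\cZ^{(t)}=U_t\Sigma_tV_t^H$, where $U_t$ and $V_t$ have $r_t=\operatorname{rank}\hat\cZ^{(t)}$ orthonormal columns. The vector $(r_1,\ldots,r_{n_3})$ is the transformed multi-rank. The polar factor of $\cZ$ is the tensor $\cW_0$ with transformed slices $U_tV_t^H$.
\end{definition}

\section{Main Results}\label{sec:main}

\begin{definition}
The tensor $\cZ$ satisfies the incoherence conditions with parameter $\mu\ge1$ if, for all $(i,j,k)\in\Lambda$,
\begin{equation}\label{inc}
\sum_t|\bPhi_{tk}|^2\|U_t^He_i\|^2\le\frac{\mu R}{n_1n_3},\qquad
\sum_t|\bPhi_{tk}|^2\|V_t^He_j\|^2\le\frac{\mu R}{n_2n_3}.
\end{equation}
\end{definition}

These are the conditions of \cite{SNZ}, written slice by slice. In that paper $U_t$ and $V_t$ are extended to $\max_tr_t$ columns. Extra columns can only increase the left-hand sides, so the hypothesis of \cite{SNZ} implies \eqref{inc}.

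Put $Q_t=U_tU_t^H$ and $Q_t'=V_tV_t^H$. The orthogonal projections $\PT$ and $\PN$ onto the tangent space at $\cZ$ and onto its complement act on the $t$-th transformed slice by
\begin{equation}\label{proj}
X\mapsto Q_tX(I-Q_t')+XQ_t'\qquad\text{and}\qquad X\mapsto(I-Q_t)X(I-Q'_t).
\end{equation}

\begin{theorem}\label{main}
Let $\bPhi$ be any unitary matrix, let $\cZ\in\C^{n_1\times n_2\times n_3}$ satisfy \eqref{inc}, and let $\Omega$ be a uniformly random subset of $\Lambda$ with $m$ elements. If
\begin{equation}\label{size}
m\ge2^{16}\,\kappa\,\mu R\,n_{(1)}\log(n_{(1)}n_3),
\end{equation}
then, with probability at least $1-(n_{(1)}n_3)^{-3}$, the only solution of \eqref{model} is $\cZ$.
\end{theorem}

We have $\kappa=1$ for matrices and for the normalized DFT and Hadamard transforms, and $\kappa\le2$ for the orthonormal DCT. In these cases \eqref{size} is \eqref{claimed} with a universal constant. Compared with \cite{Ge}, it saves one factor $\kappa$ and one logarithm.

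The theorem is trivial if $\cZ=0$ or $d=1$, so we assume $R\ge1$ and $d\ge2$. Set
\[
\gamma=\max_{t,k}|\bPhi_{tk}|^2\le1,\qquad
\lambda=\frac{2\kappa\mu R}{n_{(2)}n_3}\ge\frac1d,\qquad\text{so that}\quad N\lambda=2\kappa\mu Rn_{(1)}.
\]
Summing \eqref{inc} over $k$ gives the only form of incoherence that we use:
\begin{equation}\label{inc2}
\gamma\sum_t\|U_t^He_i\|^2\le\frac\lambda2,\qquad\gamma\sum_t\|V_t^He_j\|^2\le\frac\lambda2 .
\end{equation}
For $a,b\in\Lambda$ let $P_{ab}=(\PT\cE_b)_a$ and $K_{ab}=|P_{ab}|^2=K_{ba}$. For $w:\Lambda\to[0,\infty)$ let $\sigma(w)$ be the largest sum of $w$ over a horizontal or lateral slice. Call a tensor $\cW$ \emph{admissible} if $w_a=\gamma|\cW_a|^2$ satisfies
\[
\max_aw_a\le\lambda^2\qquad\text{and}\qquad\sigma(w)\le\lambda .
\]
These are bounds on the $l_\infty$ and $l_{\infty,2}$ norms, the pair used by Chen \cite{Chen}.

\begin{proposition}\label{basic}
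Under \eqref{inc2} the following hold.
\begin{enumerate}
\item[(i)] $\sum_bK_{ab}\le\lambda$ for every $a$, and $K_{ab}\le\lambda^2$ for all $a,b$.
\item[(ii)] $\sigma(Kw)\le\lambda\,\sigma(w)$ for every $w\ge0$.
\item[(iii)] The tensors $\cW_0$ and $\cE_a/d$, $a\in\Lambda$, are admissible.
\end{enumerate}
\end{proposition}

Given $\cW$ and $a_1,\ldots,a_h\in\Lambda$, the block diagonal matrix of $\cP_{a_1}\PT\cP_{a_2}\cdots\PT\cP_{a_h}\cW$ is
\begin{equation}\label{F}
F(a_1,\ldots,a_h)=P_{a_1a_2}\cdots P_{a_{h-1}a_h}\cW_{a_h}\,\overline{\cE}_{a_1}.
\end{equation}
The next lemma bounds every way of unfolding this array into a matrix. Such unfoldings also appear in the iterated Khintchine inequalities of Haagerup and Pisier \cite{HP}, which we do not need.

\begin{lemma}\label{unfold}
Let $\cW$ be admissible, let $A,B\subseteq[h]$ be disjoint, and fix $a_l$ for $l\notin A\cup B$. Arrange the matrices $F(a_1,\ldots,a_h)$ in a block matrix, with block rows indexed by $(a_l)_{l\in A}$ and block columns by $(a_l)_{l\in B}$. Its spectral norm is at most $\lambda^{h-(|A|+|B|)/2}$.
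\end{lemma}

Now let $\omega_1,\ldots,\omega_m$ be independent and uniform in $\Lambda$. We call the elements $u\in[m]$ \emph{labels}. The operators $\cD_u=\mathcal I-N\cP_{\omega_u}$ are independent and self-adjoint, and they have mean zero. For $1\le h\le m$ define
\begin{equation}\label{Y}
\cY_h(\cW)=\avg_{\pi}\ \cD_{\pi_1}\PT\cD_{\pi_2}\cdots\PT\cD_{\pi_h}\cW,
\end{equation}
where the average is over all $h$-tuples $\pi$ of distinct labels.

\begin{lemma}\label{tail}
Let $\cW$ be a fixed admissible tensor, let $h,q\ge1$ be integers, and put $s=2qh$. If $m\ge2^{10}sN\lambda$, then
\[
\PP\big[\,\|\cY_h(\cW)\|>4^{-h}\,\big]\le d\,2^{-s}.
\]
\end{lemma}

These three results are proved in Appendices A--C.

\vspace{2mm}\noindent\textbf{Proof of Theorem \ref{main}.}
Enlarge $\{\omega_1,\ldots,\omega_m\}$ to a set of $m$ elements by adding uniformly random new positions. By symmetry the result is a uniformly random $m$-subset, so we may take it as $\Omega$.

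Let $\ell=\lceil\log_2d\rceil$, so that $\ell\le2\log d$ and $\ell\le d-1$. For each $h\le2\ell$ choose $q=\lceil4\ell/h\rceil$. Then $8\ell\le s\le12\ell$, and \eqref{size} gives $m\ge2^{10}sN\lambda$. Let $\mathbb W$ consist of $\cW_0$ and the $N$ tensors $\cE_a/d$. There are at most $2\ell(N+1)\le2d^3\le d^4$ pairs $(h,\cW)$. By Proposition \ref{basic}(iii) and Lemma \ref{tail}, with probability at least $1-d^4\cdot d\cdot d^{-8}=1-d^{-3}$,
\begin{equation}\label{event}
\|\cY_h(\cW)\|\le4^{-h}\qquad\text{for all }h\le2\ell\text{ and }\cW\in\mathbb W.
\end{equation}

Assume \eqref{event}, and let $\cH\ne0$ vanish on $\Omega$. Then $\cD_u\cH=\cH$ for every $u$, so the leftmost factor in \eqref{Y} disappears in an inner product with $\cH$. Writing $\cY_h=\cY_h(\cW)$, we get
\[
\langle\cY_1,\cH\rangle=\langle\cW,\cH\rangle,\qquad
\langle\cY_{h+1},\cH\rangle=\langle\cY_h,\PT\cH\rangle=\langle\cY_h,\cH\rangle-\langle\cY_h,\PN\cH\rangle .
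\]
These identities telescope to
\begin{equation}\label{tele}
\langle\cW,\cH\rangle=\sum_{h=1}^{2\ell-1}\langle\cY_h,\PN\cH\rangle+\langle\cY_{2\ell},\cH\rangle .
\end{equation}
Let $\eta=\max_{\cW\in\mathbb W}|\langle\cW,\cH\rangle|$. Every entry of $\cH$ has modulus at most $d\eta$, so $\eta>0$ and $\tn{\cH}\le d^3\eta$. From \eqref{event} and \eqref{tele},
\[
\eta\le\tfrac13\tn{\PN\cH}+d^{-4}\cdot d^3\eta\le\tfrac13\tn{\PN\cH}+\tfrac12\eta .
\]
Hence $\tn{\PN\cH}\ge\frac32\eta$.

We finish with the usual subgradient argument \cite{CR}. Let $\cW_\perp$ be the polar factor of $\PN\cH$. By \eqref{proj}, in each transformed slice its row and column spaces are orthogonal to those of $\cZ$. Thus $\|\cW_0+\cW_\perp\|\le1$, $\langle\cW_\perp,\cZ\rangle=0$ and $\langle\cW_\perp,\cH\rangle=\tn{\PN\cH}$. It follows that
\begin{align*}
\tn{\cZ+\cH}&\ge\operatorname{Re}\langle\cW_0+\cW_\perp,\cZ+\cH\rangle\\
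&\ge\tn{\cZ}+\tn{\PN\cH}-\eta>\tn{\cZ}.
\end{align*}
So every other feasible tensor has a larger norm than $\cZ$. \qed

\section{A Counterexample for General Unitary Transformations}\label{sec:counter}

Conditions \eqref{inc} allow $\bPhi$ to send one combination of frontal slices to a single transformed slice, and to spread another over many. The first combination is then much cheaper in the TTNN, and \eqref{model} uses it to fit the observations.

\begin{theorem}\label{counter}
Let $n_3\ge2$ and $n_1=n_2=n=n_3^2$. There are a real orthogonal $\bPhi$ with $n_3/2\le\kappa\le n_3$ and a real tensor $\cZ$ of multi-rank $(1,\ldots,1)$ satisfying \eqref{inc} with $\mu=1$, such that for every $m\le N$ and a uniformly random $m$-subset $\Omega$,
\[
\PP[\,\cZ\text{ is a solution of \eqref{model}}\,]\le\frac{3\sqrt m}{n}.
\]
\end{theorem}

\begin{proof}
Let $f=(0,1,\ldots,1)^T/\sqrt{n_3-1}$. Take any orthogonal $\bPhi$ whose first two columns are $(f+e_1)/\sqrt2$ and $(f-e_1)/\sqrt2$. Since $\bPhi_{11}^2=1/2$, we have $\kappa\ge n_3/2$. If the first two frontal slices of $\cX$ are $X_1,X_2$ and the others vanish, then
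\begin{equation}\label{two}
\sqrt2\,\tn{\cX}=\|X_1-X_2\|_*+\sqrt{n_3-1}\,\|X_1+X_2\|_* ,
\end{equation}
where $\|\cdot\|_*$ is the matrix nuclear norm.

Let the first frontal slice of $\cZ$ be the all-ones matrix, and let the others be zero. Every transformed slice is a positive multiple of the all-ones matrix. Hence $r_t=1$, $R=n_3$ and $\|U_t^He_i\|^2=\|V_t^He_j\|^2=1/n$, so \eqref{inc} holds with $\mu=1$. By \eqref{two}, $\sqrt2\,\tn{\cZ}=n(1+\sqrt{n_3-1})\ge n\sqrt{n_3}$.

Put $\Omega_k=\{(i,j):(i,j,k)\in\Omega\}$. Let $X_1$ be the indicator matrix of $\Omega_1$, and let $-X_2$ be that of $\Omega_1\setminus\Omega_2$. The corresponding $\cX$ agrees with $\cZ$ on $\Omega$. The matrix $X_1-X_2$ is supported on $\Omega_1$, where its entries are $1$ or $2$. The matrix $X_1+X_2$ is the indicator of $\Omega_1\cap\Omega_2$. Therefore
\[
\|X_1-X_2\|_*\le\sqrt n\,\|X_1-X_2\|_F\le2\sqrt{n|\Omega_1|},\qquad\|X_1+X_2\|_*\le|\Omega_1\cap\Omega_2|.
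\]
Moreover $\E|\Omega_1|=m/n_3$ and $\E|\Omega_1\cap\Omega_2|\le n^2(m/N)^2=m^2/n^3$. We may assume $m\le n^2$, since the claim is otherwise trivial. Then \eqref{two} and Jensen's inequality give
\[
\frac{\E\tn{\cX}}{\tn{\cZ}}\le\frac{2\sqrt{nm/n_3}}{n\sqrt{n_3}}+\frac{m^2}{n^4}
=\frac{2\sqrt m}{n}+\frac{m^2}{n^4}\le\frac{3\sqrt m}{n}.
\]
If $\cZ$ solves \eqref{model}, then $\tn{\cX}\ge\tn{\cZ}$. Markov's inequality completes the proof.
\end{proof}

All $r_t$ are equal in this example, so \eqref{inc} coincides with the hypothesis of \cite{SNZ}. Condition \eqref{claimed} is met by $m=\lceil c_0n^{3/2}\log(n^{3/2})\rceil$. For every fixed $c_0$, the probability of recovery at this $m$ tends to $0$ as $n_3\to\infty$. This refutes \cite[Theorem 3.1]{SNZ}, and no higher power of the logarithm would repair it.

Recovery with probability $1/2$ requires $m\ge n^2/36\ge\kappa\mu Rn_{(1)}/36$. Since $\log d\le3\log(2\kappa)$ here, the factor $\kappa$ in \eqref{size} cannot be replaced by any function of $\kappa$ that is $o(\kappa/\log\kappa)$.

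\begin{remark}
One step of \cite{SNZ} that fails is the estimate $\max_a|(\cW_0)_a|\le\mu R/(n_{(1)}n_3)$, used near the end of the proof there. In the example its right-hand side is $1/n$, whereas the first frontal slice of $\cW_0$ has entries $(1+\sqrt{n_3-1})/(\sqrt2\,n)$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The multi-rank bound of \cite{SNZ} holds, with a single logarithm, once it is multiplied by the coherence $\kappa$ of the transformation. Without such a factor it is false. Our lower bound concerns particular transformations, and we do not claim that $\kappa$ is needed for each $\bPhi$. It would be useful to find a finer parameter, depending on both $\bPhi$ and $\cZ$, that explains the good performance of the data-dependent transformations reported in \cite{SNZ}.

\section*{Appendix A. Proof of Proposition \ref{basic}}

Let $b=(i,j,k)$, and let $L_{i'}$ be the $i'$-th horizontal slice. By \eqref{proj}, row $i'$ of the $t$-th transformed slice of $\PT\cE_b$ is
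\[
\bPhi_{tk}\big[(Q_t)_{i'i}\,e_j^T(I-Q_t')+\delta_{i'i}\,e_j^TQ_t'\big].
\]
The two terms are orthogonal. Summing the squared norms over $t$ and using \eqref{inc2}, we obtain
\begin{equation}\label{G}
\sum_{a\in L_{i'}}K_{ab}\le G_{i'i}:=\gamma\sum_t|(Q_t)_{i'i}|^2+\frac\lambda2\,\delta_{i'i}.
\end{equation}
The matrix $G$ is symmetric. Since $\sum_{i'}|(Q_t)_{i'i}|^2=\|U_t^He_i\|^2$, its row and column sums are at most $\lambda$.

(i) Summing \eqref{G} over $i'$ gives $\|\PT\cE_b\|_F^2=\sum_aK_{ab}\le\lambda$. By the Cauchy--Schwarz inequality, $K_{ab}=|\langle\PT\cE_a,\PT\cE_b\rangle|^2\le\lambda^2$.

(ii) By \eqref{G}, $\sum_{a\in L_{i'}}(Kw)_a\le\sum_iG_{i'i}\sum_{b\in L_i}w_b\le\lambda\sigma(w)$. For lateral slices, exchange the roles of rows and columns.

(iii) For $a=(i,j,k)$ we have $(\cW_0)_a=\sum_t\overline{\bPhi_{tk}}\,e_i^TU_tV_t^He_j$. By \eqref{inc2} and the Cauchy--Schwarz inequality,
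\[
\sqrt\gamma\,|(\cW_0)_a|\le\gamma\sum_t\|U_t^He_i\|\,\|V_t^He_j\|\le\frac\lambda2,\qquad
\gamma\sum_{b\in L_i}|(\cW_0)_b|^2=\gamma\sum_t\|U_t^He_i\|^2\le\frac\lambda2 .
\]
Lateral slices are treated in the same way. Finally, $\cE_a/d$ is admissible because $\gamma/d^2\le1/d^2\le\min\{\lambda,\lambda^2\}$. \qed

\section*{Appendix B. Proof of Lemma \ref{unfold}}

Let $J=A\cup B$ and $w_a=\gamma|\cW_a|^2$. The scalar rows of the block matrix are indexed by $((a_l)_{l\in A},t,i)$, and its scalar columns by $((a_l)_{l\in B},t',j)$. By \eqref{F}, an entry is zero unless $t=t'$ and $a_1=(i,j,k)$ for some $k$. In that case its squared modulus is at most $K_{a_1a_2}\cdots K_{a_{h-1}a_h}w_{a_h}$.

If $1\notin B$, each row determines $a_1$, so all its nonzero entries lie in columns with the same pair $(t,j)$. After a permutation of rows and columns, the matrix is then block diagonal with one block for each $(t,j)$. Within a block, $a_1$ lies in the $j$-th lateral slice. If $1\in B$, each column determines $a_1$, and the same holds with $(t,i)$ and horizontal slices.

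We bound the spectral norm of each diagonal block by its Frobenius norm. It remains to show that, for every horizontal or lateral slice $L$,
\begin{equation}\label{path}
\sum_{(a_l)_{l\in J}}\mathbf 1_{\{a_1\in L\}}\,K_{a_1a_2}\cdots K_{a_{h-1}a_h}w_{a_h}\le\lambda^{2h-|J|}.
\end{equation}
If $J=[h]$, the left-hand side is at most $\sigma(K^{h-1}w)\le\lambda^h$, by Proposition \ref{basic}(ii).

Otherwise choose $l_0\in[h]\setminus J$ and drop the indicator. Match each $l\in J$ with the factor $K$ that joins $l$ to its neighbour in the direction of $l_0$. Different $l$ receive different factors. Bound each of the $h-|J|$ unmatched factors, including $w_{a_h}$, by $\lambda^2$. Then sum over the variables $a_l$, $l\in J$, in order of decreasing distance from $l_0$. When its turn comes, $a_l$ occurs only in its matched factor, so the sum contributes at most $\lambda$ by Proposition \ref{basic}(i). The total is at most $\lambda^{2(h-|J|)+|J|}$, which is \eqref{path}. \qed

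\section*{Appendix C. Proof of Lemma \ref{tail}}

\emph{Step 1: random signs.}
We start with the standard symmetrization. Let $\cR=N\cP_{\omega_u}$, let $\cR'$ be an independent copy, and let $\varepsilon_u$ be an independent uniform sign. Since $\E\cR'=\mathcal I$, every convex function $\phi$ satisfies
\[
\E\phi(\cD_u)\le\E\phi(\cR'-\cR)=\E\phi\big(\varepsilon_u(\cR'-\cR)\big)\le\E\phi(2\varepsilon_u\cR).
\]
The labels in each term of \eqref{Y} are distinct, so $\cY_h=\cY_h(\cW)$ is affine in each $\cD_u$, and $\|\cY_h\|^{2q}$ is convex in each $\cD_u$. Replacing these operators one at a time gives
\begin{equation}\label{sym}
\E\|\cY_h\|^{2q}\le(2N)^s\,\E\tr\big[(XX^H)^q\big],\qquad
X=\avg_\pi\ \varepsilon_{\pi_1}\cdots\varepsilon_{\pi_h}F(\omega_{\pi_1},\ldots,\omega_{\pi_h}).
\end{equation}

Expand the trace as an average over $2q$ tuples $\pi^1,\ldots,\pi^{2q}$, and let $v$ be the number of different labels in them. The expectation over the signs is $1$ if every label occurs an even number of times, and $0$ otherwise. In a surviving term, each of the $v$ labels lies in at least two tuples, so $v\le s/2$. The expectation of such a term is $N^{-v}\tr S$, where
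\[
S=\sum_{\alpha}F_1F_2^HF_3\cdots F_{2q}^H,\qquad F_g=F\big(\alpha(\pi^g_1),\ldots,\alpha(\pi^g_h)\big),
\]
and $\alpha$ runs over all maps from these $v$ labels to $\Lambda$.

\vspace{2mm}\noindent
\emph{Step 2: a surviving term satisfies $\|S\|\le\lambda^{s-v}$.}
Let $O_g$ be the set of labels that occur both in $\pi^1,\ldots,\pi^g$ and in $\pi^{g+1},\ldots,\pi^{2q}$. Then $O_0=O_{2q}=\emptyset$, and every label of $\pi^g$ lies in $O_{g-1}\cup O_g$.

Define a block matrix $M_g$ with block rows indexed by the maps $O_{g-1}\to\Lambda$ and block columns by the maps $O_g\to\Lambda$. A block is zero if the two maps disagree on $O_{g-1}\cap O_g$. Otherwise they determine $F_g$, and the block is $F_g$ for odd $g$ and $F_g^H$ for even $g$. Each of the $v$ labels belongs to $O_g$ for a nonempty interval of indices $g$. So the sequences of maps in which consecutive members agree correspond bijectively to the maps $\alpha$, and
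\[
S=M_1M_2\cdots M_{2q}.
\]

Let $A_g$ be the set of positions in $\pi^g$ of the labels that occur there for the last time, and $B_g$ that of the labels that occur there for the first time. These labels form $O_{g-1}\setminus O_g$ and $O_g\setminus O_{g-1}$, respectively. Hence $M_g$ is a direct sum, over the maps $O_{g-1}\cap O_g\to\Lambda$, of matrices as in Lemma \ref{unfold} or their adjoints, with free positions $A_g\cup B_g$. Thus $\|M_g\|\le\lambda^{h-(|A_g|+|B_g|)/2}$. Every label has one first and one last occurrence, so $\sum_g(|A_g|+|B_g|)=2v$. Multiplying the bounds gives $\|S\|\le\lambda^{s-v}$.

\vspace{2mm}\noindent
\emph{Step 3: counting repetitions.}
The matrix $S$ has order $n_1n_3\le d$. By \eqref{sym} and Step 2,
\[
\E\|\cY_h\|^{2q}\le d\,2^s\,\E_\pi\big[(N\lambda)^{s-v}\,\mathbf 1_{\{s-v\ge s/2\}}\big],
\]
where $\pi^1,\ldots,\pi^{2q}$ are now independent uniform $h$-tuples of distinct labels. Reveal their $s$ entries one at a time. Then $s-v$ is the number of entries that repeat an earlier label. If $x$ different labels have been seen, $y$ of them in the current tuple, the next entry is a repetition with probability $(x-y)/(m-y)\le x/m\le s/m$. Since $m\ge s$, successive conditioning gives
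\[
\E_\pi(m/s)^{s-v}\le\Big(1+\frac sm\cdot\frac ms\Big)^s=2^s .
\]
By hypothesis $N\lambda\le2^{-10}m/s$. Therefore
\[
\E\|\cY_h\|^{2q}\le d\,2^s\cdot2^{-5s}\cdot2^s=d\,8^{-s},
\]
and Markov's inequality gives $\PP[\|\cY_h\|>4^{-h}]\le4^s\cdot d\,8^{-s}=d\,2^{-s}$. \qed

\end{document}
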